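\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{a4wide}

\newenvironment{claimproof}{\begin{proof}[Proof of the claim]}{\end{proof}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\W}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title{Rates of metastability for the generalized Halpern iteration\\ with nonsummable defects and moving anchors}
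\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Dumitru and Leu\c stean computed a rate of metastability for the generalized Halpern iteration when the amounts by which its coefficients fall short of $1$ are summable. We replace summability by a necessary and sufficient condition, the convergence of one scalar recursion. More generally, we give rates for anchors that move in a compact set and converge only in weighted mean. A width of that set bounds the number of iterations of the counterfunction from above and, for symmetric sets, from below. Even when the anchors do not converge in mean, an asymptotically regular iteration follows a projected sequence in the fixed point set. This yields exact convergence criteria for the inexact iteration of Kanzow and Shehu.
\end{abstract}

\section{Introduction}

Fix a real Hilbert space $X$, a point $u\in X$, and a nonexpansive $T:X\to X$ whose fixed point set $\Fix(T)$ is nonempty. Given nonnegative sequences with
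\[\alpha_n+\beta_n+\delta_n+\mu_n=1,\]
the generalized Halpern iteration and its inexact version are
\begin{align}
x_0\in X,\qquad x_{n+1}&=\delta_nu+\alpha_nx_n+\beta_nTx_n,\label{gH}\\
y_0\in X,\qquad y_{n+1}&=\delta_nu+\alpha_ny_n+\beta_nTy_n+r_n,\label{igH}
\end{align}
where $r_n\in X$. We call $\mu_n$ the \emph{defect} and put $\lambda_n=\delta_n+\mu_n$. Halpern's iteration \cite{Hal67} is \eqref{gH} with $\alpha_n=\mu_n=0$.

Kanzow and Shehu \cite[Theorem~4.1]{KS17} proved that $(y_n)$ converges if $\delta_n\to0$, $\sum\delta_n=\infty$, $\liminf\alpha_n\beta_n>0$, and both $(\mu_n)$ and $(\norm{r_n})$ are summable. Building on \cite{Koh11,KL12}, Dumitru and Leu\c stean \cite[Theorem~5.1]{DL26b} computed a rate of metastability for $(x_n)$ from moduli for
\[\norm{x_n-Tx_n}\to0,\qquad \sum\delta_n=\infty,\qquad \sum\mu_n<\infty.\]
Errors of size $o(\delta_n)$ are known to be harmless as well; see \cite[Section~3.5]{KP22} for quantitative statements. All these results control a perturbation by its norm, so none of them can exploit cancellation.

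We remove the condition $\sum\mu_n<\infty$. Consider the numbers $s_n\in[0,1]$ given by
\begin{equation}\label{def-s}
s_0=1,\qquad s_{n+1}=\delta_n+(1-\lambda_n)s_n.
\end{equation}
If $T$ is the identity and $x_0=u\ne0$, then $x_n=s_nu$. Hence no general convergence theorem can hold unless $(s_n)$ converges. Theorem~\ref{thm-main} shows that this is enough: it computes a rate of metastability for $(x_n)$ from one for $(s_n)$ and from moduli for $\norm{x_n-Tx_n}\to0$ and $\sum\lambda_n=\infty$. The hypotheses of \cite[Theorem~5.1]{DL26b} give all these data (Remark~\ref{rem-DL}).

For an illustration, let $S\subseteq\N$, $u\neq0$, $\lambda_n=\frac1{n+1}$, $\alpha_n=\beta_n$, and let $\delta_n$ be $\lambda_n$ on $S$ and $0$ elsewhere. By Corollary~\ref{cor-KS}, $(x_n)$ converges for every $T$ exactly when $S$ has a natural density $s$, and the limit is the fixed point nearest to $su$. Summable defects force $s=1$.

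We treat \eqref{gH} as a case of the iteration with \emph{moving anchors}
\begin{equation}\label{mH}
x_{n+1}=\lambda_nu_n+\alpha_nx_n+\beta_nTx_n,\qquad \lambda_n+\alpha_n+\beta_n=1,
\end{equation}
where $(u_n)$ lies in a bounded convex set $V$. Its \emph{mean anchors} are
\begin{equation}\label{def-w}
w_0\in V,\qquad w_{n+1}=\lambda_nu_n+(1-\lambda_n)w_n.
\end{equation}
One gets \eqref{gH}, with $w_n=s_nu$, from the segment $V=[0,u]$ and $u_n=(\delta_n/\lambda_n)u$ (put $u_n=u$ if $\lambda_n=0$). Errors of size $O(\lambda_n)$ in \eqref{igH} can also be absorbed into the anchors. Section~\ref{sec-main} contains the following further results.
\begin{itemize}
\item There is an explicit rate for every compact $V$ (Theorem~\ref{thm-moving}). The number of iterations of the counterfunction is bounded in terms of a width $\W(V,\eps)$, and the same width is a lower bound when $V$ is centrally symmetric (Theorem~\ref{thm-lower}). For \eqref{gH}, the two bounds differ by one.
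\item For arbitrary anchors in a compact set, an asymptotically regular $(x_n)$ is asymptotic to a projected sequence in $\Fix(T)$ (Theorem~\ref{thm-shadow}). This and the resulting convergence criterion (Theorem~\ref{thm-iff}) hold in every strictly convex, uniformly smooth Banach space.
\item The criterion fails for bounded anchors. It also fails for anchors on one line if they are allowed to grow, however slowly (Proposition~\ref{prop-sharp}).
\end{itemize}

Several ingredients come from elsewhere. Conditions on weighted means of the noise, and their treatment by summation by parts, are classical in stochastic approximation \cite{KC78,WCK96}. There the drift and the noise have the same step size. Here $\beta_n(Tx_n-x_n)$ may be much larger than $\lambda_n$, so $(x_n)$ need not vary slowly enough for that argument. Projection onto approximate fixed points is a standard device of proof mining \cite{Koh11,FLP19}. Rotations were used to disprove convergence of Tikhonov dynamics in \cite{CPS08}, and sums of rotations at separated scales to produce fluctuations of ergodic averages in \cite{AR15}. The main new step is Proposition~\ref{prop-key}. It splits the iterates into a part that varies slowly, a part almost orthogonal to the differences of anchors, and a remainder controlled by a decomposition of the identity.

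Following \cite{Tao08,Koh11}, we call $\Omega:\N\times\N^\N\to\N$ a \emph{rate of metastability} of a sequence $(z_n)$ if for each $k\in\N$ and each \emph{counterfunction} $g:\N\to\N$ some $N\le\Omega(k,g)$ satisfies
\begin{equation}\label{meta}
\norm{z_i-z_j}\le\frac1{k+1}\quad\text{for all } i,j\in[N;N+g(N)].
\end{equation}
A sequence has such a rate exactly when it is Cauchy.

\medskip

\textbf{Notations.} We write $\N^*$ for the positive integers and $[m;n]$ for $[m,n]\cap\N$. For $f:\N\to\N$, the $i$-th iterate is $f^{(i)}$, while $\tilde f(n)=n+f(n)$ and $f^+(n)=\max_{i\le n}f(i)$. The identity is $I$, and $P_C$ is the metric projection onto $C$. Positive operators are understood to be bounded, linear and self-adjoint.

\section{Quantitative lemmas}

A sequence $(z_n)$ is \emph{$T$-asymptotically regular} if $\norm{z_n-Tz_n}\to0$, and it has \emph{rate} $\Psi$ if $\norm{z_n-Tz_n}\le\frac1{k+1}$ whenever $n\ge\Psi(k)$. Rates for other null sequences are defined in the same way. For $(\lambda_n)\subseteq[0,1]$, a \emph{rate of divergence} of $\sum\lambda_n$ is a map $\theta$ with $\sum_{j=0}^{\theta(n)}\lambda_j\ge n$ for all $n$. Since $\lambda_j\le1$, for $a\in\N$ and $l\in\N^*$,
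\begin{equation}\label{div}
N\ge\theta(a+l)+1\quad\text{implies}\quad N>a\ \text{ and }\ \sum_{j=a}^{N-1}\lambda_j\ge l.
\end{equation}

For $a<n$, the \emph{weights of} $[a;n]$ are
\[G_j=\prod_{l=j}^{n-1}(1-\lambda_l)\quad(a\le j\le n),\qquad \pi_j=\lambda_jG_{j+1}=G_{j+1}-G_j\quad(a\le j<n).\]
Sums involving them run over $j\in[a;n-1]$. Thus $G_n=1$, $\sum\pi_j=1-G_a$, and $G_a\le\exp(-\sum\lambda_j)$.

\begin{lemma}\label{lem-weights}
Let $c_j\ge0$. The recursions below are assumed for $j\in[a;n-1]$, and the bounds for $j\in[a;n]$.
\begin{enumerate}
\item If $f_{j+1}\le(1-\lambda_j)f_j+\lambda_jb_j+c_j$, then $f_n\le G_af_a+\sum\pi_jb_j+\sum c_j$.
\item If $0\le f_j\le B$ and $f_{j+1}-f_j\le B\lambda_j+c_j$, then $\sum G_j|f_{j+1}-f_j|\le3B+2\sum c_j$.
\item If $e_{j+1}=(1-\lambda_j)e_j+\lambda_jv_j$ in $X$ and $\norm{e_j}\le\rho$, then $\norm{\sum\pi_jv_j}\le2\rho$ and, for all $z_a,\dots,z_n\in X$,
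\[\sum\pi_j\ip{v_j,z_{j+1}}\le\rho\Big(\norm{z_a}+\norm{z_n}+\sum G_j\norm{z_{j+1}-z_j}\Big).\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Multiply by $G_{j+1}$ and add, using $G_{j+1}(1-\lambda_j)=G_j$.

(ii) As $G_j\lambda_j\le\pi_j$, we have $\sum G_j\max\{f_{j+1}-f_j,0\}\le B+\sum c_j$. Moreover,
\[\sum G_j(f_j-f_{j+1})=G_af_a-f_n+\sum\pi_jf_{j+1}\le B.\]
Now use $|t|=2\max\{t,0\}-t$.

(iii) Since $\pi_jv_j=G_{j+1}e_{j+1}-G_je_j$, we get $\sum\pi_jv_j=e_n-G_ae_a$ and
\[\sum\pi_j\ip{v_j,z_{j+1}}=\ip{e_n,z_n}-G_a\ip{e_a,z_a}-\sum G_j\ip{e_j,z_{j+1}-z_j}.\qedhere\]
\end{proof}

Part (i) contains the following form of \emph{Xu's lemma} \cite{Xu02}. If its recursion holds for all $j$, with $f_j\ge0$, $\sum\lambda_j=\infty$ and $\sum c_j<\infty$, then $\limsup f_j\le\max\{0,\limsup b_j\}$.

We next introduce the width. Call $f_1,\dots,f_m\in X$ a \emph{Bessel sequence} if $\sum_i\ip{x,f_i}^2\le\norm x^2$ for all $x\in X$. For a nonempty bounded $V\subseteq X$ and $\eps>0$, let $\W(V,\eps)$ be the supremum of the $m\in\N$ for which there are a Bessel sequence $f_1,\dots,f_m$ and $v_1,\dots,v_m\in V-V$ with
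\[\ip{v_i,f_i}>\eps\quad\text{for all } i\in[1;m].\]

\begin{lemma}\label{lem-width}
\begin{enumerate}
\item If $D_1,\dots,D_m$ are positive operators with sum $I$, then at most $\W(V,\eps)$ indices $i$ satisfy $\sup_{v\in V-V}\ip{D_iv,v}>\eps^2$.
\item If $\W(V,\eps)<\infty$, there is a subspace $E$ with $\dim E\le\W(V,\eps)$ and $\dist(v,E)\le\eps$ for all $v\in V-V$.
\item $V$ is relatively compact if and only if $\W(V,\eps)<\infty$ for all $\eps>0$.
\item If $V$ is a closed ball of diameter $R>0$ in a $d$-dimensional affine subspace, then
\[d\left(\ceil{R^2/\eps^2}-1\right)\le\W(V,\eps)\le dR^2/\eps^2.\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For each such $i$ choose $v_i\in V-V$ with $\ip{D_iv_i,v_i}>\eps^2$, and put $f_i=D_iv_i/\ip{D_iv_i,v_i}^{1/2}$. Then $\ip{v_i,f_i}>\eps$. The Cauchy--Schwarz inequality for the form $\ip{D_i\,\cdot,\cdot}$ gives $\ip{x,f_i}^2\le\ip{D_ix,x}$, so these $f_i$ form a Bessel sequence.

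(ii) Choose $f_1,f_2,\dots$ greedily. As long as some $v_i\in V-V$ is at distance greater than $\eps$ from the span of $f_1,\dots,f_{i-1}$, let $f_i$ be its normalized component orthogonal to that span. The $f_i$ are orthonormal and $\ip{v_i,f_i}>\eps$, so the process stops after at most $\W(V,\eps)$ steps.

(iii), (iv) Let $R$ be the diameter of $V$, and suppose that $V-V$ lies within $\eps'<\eps$ of a $d$-dimensional subspace $E$. Vectors as in the definition satisfy $\norm{f_i}\le1$, hence $R\norm{P_Ef_i}>\eps-\eps'$. Summing the Bessel inequality over an orthonormal basis of $E$ gives $\sum_i\norm{P_Ef_i}^2\le d$. Thus $m\le dR^2/(\eps-\eps')^2$. Together with (ii), this proves (iii) and the upper bound in (iv). For the lower bound, let $1\le l<R^2/\eps^2$ and take $l$ copies of $e/\sqrt l$ for each $e$ in an orthonormal basis of the span of $V-V$.
\end{proof}

\section{A projected sequence}\label{sec-proj}

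This section is needed only for the qualitative results. In it, $X$ may be any strictly convex, uniformly smooth real Banach space. Then $\Fix(T)$ is convex. The normalized duality mapping $J$ is single-valued, odd and uniformly continuous on bounded sets, and
\begin{equation}\label{subdiff}
\norm{x+y}^2\le\norm x^2+2\ip{y,J(x+y)}.
\end{equation}
For $a\in X$ and $t\in(0,1)$, let $z_t$ solve $z_t=ta+(1-t)Tz_t$. By Reich's theorem \cite{Rei80}, $z_t$ converges in norm as $t\to0$ to a point $Qa\in\Fix(T)$. The map $Q$ is a nonexpansive retraction onto $\Fix(T)$, and $Q=P_{\Fix(T)}$ in Hilbert space. The next lemma is standard for constant $(a_n)$; compare \cite{ST97}.

\begin{lemma}\label{lem-Q}
If $(a_n)$ is relatively compact and $(q_n)$ is bounded and $T$-asymptotically regular, then $\limsup\ip{a_n-Qa_n,J(q_n-Qa_n)}\le0$. In particular,
\begin{equation}\label{VI}
\ip{a-Qa,J(q-Qa)}\le0\quad\text{for all } a\in X,\ q\in\Fix(T).
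\end{equation}
\end{lemma}
\begin{proof}
By passing to subsequences and using the continuity of $Q$ and the uniform continuity of $J$, we may assume $a_n=a$ for all $n$. Nonexpansiveness gives $\ip{(q_n-Tq_n)-(z_t-Tz_t),J(q_n-z_t)}\ge0$. As $z_t-Tz_t=\frac t{1-t}(a-z_t)$, it follows that $\limsup_n\ip{a-z_t,J(q_n-z_t)}\le0$. Let $t\to0$, again using the uniform continuity of $J$.
\end{proof}

Define the \emph{projected sequence} by
\begin{equation}\label{def-xi}
\xi_0\in\Fix(T),\qquad \xi_{n+1}=Q(\lambda_nu_n+(1-\lambda_n)\xi_n),
\end{equation}
and put $\kappa_n=\lambda_nu_n+(1-\lambda_n)\xi_n-\xi_{n+1}$. The sequence $(\xi_n)$ stays in any closed ball centered at $\xi_0$ that contains the anchors. From $Q\xi_n=\xi_n$ and \eqref{VI} we get
\begin{equation}\label{kappa}
\norm{\kappa_n}\le2\lambda_n\norm{u_n-\xi_n},\qquad \ip{\kappa_n,J(\xi_{n+1}-q)}\ge0\quad\text{for } q\in\Fix(T).
\end{equation}

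\begin{proposition}\label{prop-xi}
If $\sum\lambda_n=\infty$, $(u_n)$ is bounded and $w_n\to w$, then $\xi_n\to Qw$.
\end{proposition}
\begin{proof}
Put $q=Qw$ and $d_n=\xi_n-q-(w_n-w)$. Then $d_{n+1}=(1-\lambda_n)d_n+\lambda_n(w-q)-\kappa_n$, so by \eqref{subdiff},
\[\norm{d_{n+1}}^2\le(1-\lambda_n)\norm{d_n}^2+2\ip{\lambda_n(w-q)-\kappa_n,Jd_{n+1}}.\]
By \eqref{VI} and \eqref{kappa}, the last term is nonpositive if $Jd_{n+1}$ is replaced by $J(\xi_{n+1}-q)$. The difference of these two functionals tends to $0$, and $\norm{\lambda_n(w-q)-\kappa_n}=O(\lambda_n)$. Xu's lemma gives $d_n\to0$.
\end{proof}

\section{Generalized Halpern iteration with moving anchors}

We return to a Hilbert space $X$ and to the sequences \eqref{mH} and \eqref{def-w}. Choose $p\in\Fix(T)$ and $K\in\N^*$ such that
\begin{equation}\label{def-K}
\norm{x_0-p}\le K,\qquad \norm{v-p}\le K\quad\text{for all } v\in V.
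\end{equation}
By induction, $w_n\in V$, and $x_n$, $Tx_n$ belong to the closed ball $\mathcal B$ with center $p$ and radius $K$.

\begin{lemma}\label{lem-step}
Let $n\in\N$ and $\eta\ge0$.
\begin{enumerate}
\item If $q$ is a convex combination of points $z\in\mathcal B$ with $\norm{z-Tz}\le\eta$, then
\[\norm{x_{n+1}-q}^2\le(1-\lambda_n)\norm{x_n-q}^2+\lambda_n\left(\norm{u_n-q}^2-\norm{u_n-x_{n+1}}^2\right)+4K\eta.\]
\item $\norm{x_{n+1}-Tx_{n+1}}\le\norm{x_n-Tx_n}+4K\lambda_n$.
\item $\alpha_n\beta_n\norm{x_n-Tx_n}^2\le\norm{x_n-p}^2-\norm{x_{n+1}-p}^2+K^2\lambda_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $x_{n+1}=\lambda_nu_n+(1-\lambda_n)\bar x$ with $\bar x$ on the segment $[x_n,Tx_n]$.

(i) For $z$ as in the statement, $\norm{\bar x-z}\le\norm{x_n-z}+\eta$, hence $\norm{\bar x-z}^2-\norm{x_n-z}^2\le4K\eta$. The left side is affine in $z$, so this also holds for $z=q$. With $y=x_{n+1}-q$,
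\begin{align*}
2\norm y^2&=2\lambda_n\ip{u_n-q,y}+2(1-\lambda_n)\ip{\bar x-q,y}\\
&\le2\lambda_n\ip{u_n-q,y}+(1-\lambda_n)\left(\norm{x_n-q}^2+\norm y^2\right)+4K\eta.
\end{align*}
Rearrange, using $2\ip{u_n-q,y}-\norm y^2=\norm{u_n-q}^2-\norm{u_n-x_{n+1}}^2$.

(ii) We have $\norm{\bar x-T\bar x}\le\norm{\bar x-Tx_n}+\norm{x_n-\bar x}=\norm{x_n-Tx_n}$. Also $\norm{x_{n+1}-\bar x}\le2K\lambda_n$, and $I-T$ is $2$-Lipschitz.

(iii) Expanding the square of a convex combination gives
\[\norm{x_{n+1}-p}^2\le\lambda_n\norm{u_n-p}^2+\alpha_n\norm{x_n-p}^2+\beta_n\norm{Tx_n-p}^2-\alpha_n\beta_n\norm{x_n-Tx_n}^2.\]
Now use $\norm{Tx_n-p}\le\norm{x_n-p}$.
\end{proof}

\subsection{An auxiliary decomposition of the identity}

The following finite statement bounds the oscillation of $(x_n)$ on $m$ intervals at once.

\begin{proposition}\label{prop-key}
Let $m,d,L\in\N^*$ and $w\in V$, and let $a_i<N_i\le b_i$, for $i\in[1;m]$, be natural numbers. Suppose that:
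\begin{enumerate}
\item[(H1)] $\sum_{j=a_i}^{N_i-1}\lambda_j\ge\ln L$ for all $i$;
\item[(H2)] $\norm{x_n-Tx_n}\le\frac1{Lb_i}$ whenever $i<l\le m$ and $n\in[a_l;b_l]$;
\item[(H3)] $\norm{w_n-w}\le\rho:=\frac1{40mdL^3}$ for all $i$ and all $n\in[a_i;b_i]$;
\item[(H4)] some subspace $E$ with $\dim E\le d$ satisfies $\dist(v,E)\le\frac1L$ for all $v\in V-V$.
\end{enumerate}
Let $\omega_i$ be the diameter of $\{x_n\mid n\in[N_i;b_i]\}$. Then there are $n_i\in[N_i;b_i]$, numbers $\Delta_i\ge0$ with $\sum_i\Delta_i\le\norm{w-p}^2$, and positive operators $D_i$ with $\sum_iD_i=I$, such that for all $i$,
\begin{equation}\label{key}
\frac{\omega_i^2}4\le\Delta_i+\sum_j\pi_j^i\ip{D_i(u_j-w),u_j-w}+\frac{16K^2}L.
\end{equation}
Here $\pi^i_j$ are the weights $\pi_j$ of $[a_i;n_i]$.
\end{proposition}
\begin{proof}
For $i\in[1;m+1]$ put
\[C_i=\conv\Big(\{p\}\cup\bigcup_{l=i}^m\{x_n\mid n\in[a_l;b_l]\}\Big),\qquad p_i=P_{C_i}w.\]
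These are decreasing compact convex subsets of $\mathcal B$, and $C_{m+1}=\{p\}$. So the numbers $\Delta_i=\norm{w-p_{i+1}}^2-\norm{w-p_i}^2$ are nonnegative and have sum at most $\norm{w-p}^2$. Let $n_i$ maximize $\norm{x_n-p_{i+1}}$ over $n\in[N_i;b_i]$. Then
\begin{equation}\label{osc}
\omega_i\le2\norm{x_{n_i}-p_{i+1}}.
\end{equation}

Put $h_j^i=x_{j+1}-p_i$ for $j\in[a_i;n_i-1]$, so that $h^i_j\in C_i-C_i$ and $\|h_j^i\|\le2K$. Let $\tau=K^2/(dL^2)$ and define
\[A_ix=\sum_{l=i}^m\sum_j\pi_j^l\ip{x,h_j^l}h_j^l,\qquad \Pi_1=I,\qquad \Pi_i=(A_i+\tau I)^{-1}A_i\quad(2\le i\le m+1).\]
We have $A_1\ge\dots\ge A_{m+1}=0$, and $\Pi_i=I-\tau(A_i+\tau I)^{-1}$ for $i\ge2$. Inversion reverses the order of positive invertible operators, so $I=\Pi_1\ge\dots\ge\Pi_{m+1}=0$. The operators $D_i=\Pi_i-\Pi_{i+1}$ are therefore positive and have sum $I$.

Fix $i\in[1;m]$. Write $a=a_i$, $n=n_i$, $h_j=h_j^i$, let $G_j$, $\pi_j$ be the weights of $[a;n]$, and put
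\[v_j=u_j-w,\qquad z_j=p_i-p_{i+1}+\Pi_{i+1}(x_j-p_i).\]
Then $\norm{v_j}\le2K$ and $\norm{z_j}\le4K$. By (H2), Lemma~\ref{lem-step}(i) applies to every $q\in C_{i+1}$ with $\eta=1/(Lb_i)$. Note that $4K\eta(n-a)\le4K/L$.

\medskip
\textbf{Claim 1:} $\sum\pi_j\ip{v_j,(I-\Pi_i)h_j}\le3K^2/L$.
\begin{claimproof}
This is trivial for $i=1$, so let $i\ge2$. For a unit vector $e$,
\[\sum\pi_j\ip{e,(I-\Pi_i)h_j}^2\le\ip{A_i(I-\Pi_i)e,(I-\Pi_i)e}\le\sup_{t\ge0}\frac{\tau^2t}{(t+\tau)^2}=\frac\tau4.\]
Summing over an orthonormal basis of $E$ and applying the Cauchy--Schwarz inequality, we obtain
\[\sum\pi_j\norm{P_E(I-\Pi_i)h_j}\le\frac{\sqrt{d\tau}}2=\frac K{2L}.\]
By (H4), $\ip{v_j,(I-\Pi_i)h_j}\le2K\norm{P_E(I-\Pi_i)h_j}+2K/L$. The claim follows, since $K\ge1$.
\end{claimproof}

\textbf{Claim 2:} $\sum G_j\left|\ip{h,x_{j+1}-x_j}\right|\le20K^2$ for all $h\in C_{i+1}-C_{i+1}$.
\begin{claimproof}
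For $q\in C_{i+1}$ put $f_j(q)=\norm{x_j-q}^2\in[0,4K^2]$. Lemma~\ref{lem-step}(i) gives $f_{j+1}(q)-f_j(q)\le4K^2\lambda_j+4K\eta$. By Lemma~\ref{lem-weights}(ii),
\[\sum G_j|f_{j+1}(q)-f_j(q)|\le12K^2+8K/L\le20K^2.\]
It remains to note that $2\ip{q'-q,x_{j+1}-x_j}=(f_{j+1}(q)-f_j(q))-(f_{j+1}(q')-f_j(q'))$.
\end{claimproof}

\textbf{Claim 3:} $\sum\pi_j\ip{v_j,z_{j+1}}\le K^2/L$.
\begin{claimproof}
We have $\norm{z_{j+1}-z_j}\le\tau^{-1}\norm{A_{i+1}(x_{j+1}-x_j)}$. The operator $A_{i+1}$ is a combination of operators $\ip{\cdot,h}h$ with $h\in C_{i+1}-C_{i+1}$. Its coefficients are nonnegative and have sum at most $m-1$. By Claim~2,
\[\sum G_j\norm{z_{j+1}-z_j}\le\frac{(m-1)\cdot2K\cdot20K^2}\tau=40(m-1)dL^2K.\]
By (H3), Lemma~\ref{lem-weights}(iii) applies with $e_j=w_j-w$. It bounds the sum in the claim by
\[\rho\left(8K+40(m-1)dL^2K\right)\le40mdL^2K\rho=K/L.\qedhere\]
\end{claimproof}

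\textbf{Claim 4:} For all $j\in[a;n-1]$,
\[\norm{u_j-p_{i+1}}^2-\norm{u_j-x_{j+1}}^2\le\Delta_i+\ip{D_iv_j,v_j}+2\ip{v_j,(I-\Pi_i)h_j}+2\ip{v_j,z_{j+1}}.\]
\begin{claimproof}
The left side equals $\norm{w-p_{i+1}}^2-\norm{w-x_{j+1}}^2+2\ip{v_j,x_{j+1}-p_{i+1}}$. As $x_{j+1}\in C_i$ and $p_i=P_{C_i}w$, we have $\norm{w-x_{j+1}}^2\ge\norm{w-p_i}^2+\norm{h_j}^2$. Furthermore,
\[x_{j+1}-p_{i+1}=D_ih_j+(I-\Pi_i)h_j+z_{j+1}.\]
Finally, $2\ip{v_j,D_ih_j}-\norm{h_j}^2\le\norm{D_iv_j}^2\le\ip{D_iv_j,v_j}$, because $0\le D_i\le I$.
\end{claimproof}

Insert Claim~4 into Lemma~\ref{lem-step}(i) with $q=p_{i+1}$, and apply Lemma~\ref{lem-weights}(i). By (H1), $G_a\le1/L$. With Claims~1 and~3 we get
\[\norm{x_n-p_{i+1}}^2\le\frac{4K^2}L+\Delta_i+\sum\pi_j\ip{D_iv_j,v_j}+\frac{6K^2}L+\frac{2K^2}L+\frac{4K}L.\]
Together with \eqref{osc}, this gives \eqref{key}.
\end{proof}

\subsection{A family of examples}\label{sec-ex}

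All our lower bounds use one sequence of parameters. Let $\mathcal M=\{2^{2^r}\mid r\in\N\}$. Put $\ell_1=\ell_2=1$, and $\ell_j=M$ if $M\in\mathcal M$ and $M<j\le M^2$. Let $t_j=\ell_1+\dots+\ell_j$, so that $j\le t_j\le j^2$. Define
\[\lambda_n=\begin{cases}1/j&\text{if } n=t_j-1\text{ for some }j\in\N^*,\\0&\text{otherwise,}\end{cases}\qquad \alpha_n=0,\qquad\beta_n=1-\lambda_n.\]
Then $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Since $\lambda_0=1$, the initial points play no role.

Let $i$ range over $[1;m]$ or over $\N^*$. Take an orthonormal system $(e_i,e_i')_i$, vectors $v_i$, and numbers $M_1<M_2<\cdots$ in $\mathcal M$. Let $T$ be the linear isometry that rotates the plane spanned by $e_i,e_i'$ through the angle $\pi/M_i$, for each $i$, and fixes the orthogonal complement of these planes. Put $c_j=(-1)^jv_i$ if $M_i<j\le M_i^2$, and $c_j=0$ if $j$ lies in none of these disjoint blocks. The anchors are $u_{t_j-1}=c_j$, and $u_n=0$ at all other steps. Finally, put
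\[B_j=\sum_{i:\,M_i<j}\norm{v_i},\qquad R_i=t_{M_i^2}.\]

\begin{lemma}\label{lem-ex}
\begin{enumerate}
\item If $t_j\le n<t_{j+1}$, then $\norm{w_n}\le B_j/j$ and $\norm{x_n-Tx_n}\le6B_j/\sqrt j$.
\item For all $i$, $\norm{x_{R_i}-x_{R_i+M_i}}\ge2\left(1-\frac1{M_i}\right)\ip{v_i,e_i}-\frac{2B_{M_i}}{M_i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Induction on $n$ shows that, for $t_j\le n<t_{j+1}$,
\begin{equation}\label{explicit}
jw_n=\sum_{l=1}^jc_l,\qquad jx_n=\sum_{l=1}^jT^{n-t_l}c_l.
\end{equation}

(i) The first estimate holds because the signs alternate in each block. For the second, let $M=M_i<j$ and let $y$ be the contribution of the $i$-th block to $jx_n$. Let $Z$ be the sum of the planes with index less than $i$. On $Z$ we have $T^M=I$, and the times $t_l$ in the block differ by multiples of $M$. So $P_Zy$ is an alternating sum of copies of one vector, and $\norm{P_Zy}\le\norm{v_i}$. On $Z^\perp$, the norm of $I-T$ is at most $\pi/M$, and $y$ has at most $\min\{j,M^2\}\le M\sqrt j$ terms. Hence $\norm{y-Ty}\le(2+\pi\sqrt j)\norm{v_i}\le6\sqrt j\norm{v_i}$. Sum over $i$ and divide by $j$.

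(ii) Let $M=M_i$ and $R=R_i$. Since $\ell_{M^2+1}=M^2>M$, we have $x_{R+M}=T^Mx_R$. As $T^M=-I$ on the $i$-th plane, $\ip{x_R-x_{R+M},e_i}=2\ip{x_R,e_i}$. For $M<l\le M^2$, we have $R-t_l=(M^2-l)M$ with $M^2$ even, so $\ip{T^{R-t_l}c_l,e_i}=\ip{v_i,e_i}$. For $l\le M$, we have $\norm{c_l}\le B_M$. By \eqref{explicit}, $M^2\ip{x_R,e_i}\ge(M^2-M)\ip{v_i,e_i}-MB_M$.
\end{proof}

\section{Main results}\label{sec-main}

Until Subsection~\ref{sec-conv}, $X$ is a real Hilbert space. Our two rates are built from the same functions. Given $\Psi,\theta,g:\N\to\N$ and $m\in\N^*$, put
\begin{gather*}
L_m=17m^2,\qquad \Theta_m(n)=\theta(n+\ceil{\ln L_m})+1,\qquad \psi_m(n)=\max\{n,\Psi(L_mn)\},\\
H_{m,g}=(\Theta_m\circ\psi_m\circ\tilde g)^{(m-1)}\circ\Theta_m.
\end{gather*}

\begin{theorem}\label{thm-main}
Let $(x_n)$ be the generalized Halpern iteration \eqref{gH}. Suppose that:
\begin{enumerate}
\item $\Psi$ is a rate of $T$-asymptotic regularity of $(x_n)$;
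\item the sequence $(s_n)$ from \eqref{def-s} has a rate of metastability $\Omega$;
\item $\sum(\delta_n+\mu_n)$ has a rate of divergence $\theta$;
\item $K\in\N^*$ and $K\ge\max\{\norm{x_0-p},\norm{u-p},\norm p\}$ for some $p\in\Fix(T)$.
\end{enumerate}
Then $(x_n)$ has the rate of metastability
\[\Sigma(k,g)=H_{m,g}^+\left(\Omega\left(80KmL_m^3,\ \tilde g\circ H_{m,g}\right)\right),\qquad\text{where } m=4K^2(k+1)^2+1.\]
\end{theorem}
\begin{proof}
View \eqref{gH} as \eqref{mH} with $V=[0,u]$, $w_n=s_nu$ and $u_n=\varrho_nu$, where $\varrho_n\in[0,1]$. Then \eqref{def-K} holds and $\norm u\le2K$. Fix $k$ and $g$, and write $L=L_m$, $H=H_{m,g}$. By (ii) there is $a_1\le\Omega(80KmL^3,\tilde g\circ H)$ such that, with $s=s_{a_1}$ and $w=su$,
\begin{equation}\label{window}
\norm{w_n-w}\le\rho:=\frac1{40mL^3}\quad\text{for all } n\in[a_1;a_1+\tilde g(H(a_1))].
\end{equation}
Define recursively
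\begin{equation}\label{intervals}
N_i=\Theta_m(a_i),\qquad b_i=\tilde g(N_i),\qquad a_{i+1}=\psi_m(b_i).
\end{equation}
By \eqref{div}, $a_i<N_i\le b_i\le a_{i+1}$ and (H1) holds. For $l>i$ we have $a_l\ge\Psi(Lb_i)$, which gives (H2). Since $N_m=H(a_1)$, \eqref{window} gives (H3) with $d=1$, and (H4) holds with $E=\R u$. Thus Proposition~\ref{prop-key} applies.

From $\varrho_j^2\le\varrho_j$ we get $(\varrho_j-s)^2\le s(1-s)+(1-2s)(\varrho_j-s)$. By Lemma~\ref{lem-weights}(iii), $\big|\sum_j\pi_j^i(\varrho_j-s)\big|\norm u\le2\rho$. Therefore
\[\sum_j\pi_j^i\ip{D_i(u_j-w),u_j-w}\le s(1-s)\ip{D_iu,u}+2\rho\norm u\le s(1-s)\ip{D_iu,u}+\frac{K^2}L.\]
Summing \eqref{key} over $i$ now yields
\begin{align*}
\frac14\sum_{i=1}^m\omega_i^2&\le\norm{su-p}^2+s(1-s)\norm u^2+\frac{17mK^2}L\\
&=s\norm{u-p}^2+(1-s)\norm p^2+\frac{K^2}m\le K^2\,\frac{m+1}m.
\end{align*}
So some $i\in[1;m]$ satisfies
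\[\omega_i^2\le4K^2\,\frac{m+1}{m^2}\le\frac{4K^2}{m-1}=\frac1{(k+1)^2}.\]
Then \eqref{meta} holds for $(x_n)$ with $N=N_i$, and $N_i\le H(a_1)\le\Sigma(k,g)$.
\end{proof}

\begin{remark}\label{rem-DL}
The hypotheses of \cite[Theorem~5.1]{DL26b} imply those of Theorem~\ref{thm-main}. There one is given a rate of divergence $\theta$ of $\sum\delta_n$, which is also one of $\sum\lambda_n$, and a map $\sigma$ with $\sum_{j>\sigma(k)}\mu_j\le\frac1{k+1}$. Since $1-s_{n+1}=(1-\lambda_n)(1-s_n)+\mu_n$, Lemma~\ref{lem-weights}(i) and \eqref{div} give $0\le1-s_n\le\frac1{k+1}$ for all
\[n\ge\Omega(k,g):=\theta\left(\sigma(2k+1)+1+\ceil{\ln(2k+2)}\right)+1.\]
With this $\Omega$, the counterfunction is iterated $4K^2(k+1)^2$ times. The corresponding number in \cite{DL26b} is $4\cdot192^2K_p^4(K_p+2)^2(k+1)^4$, where $K_p=(1+M)K$ and $M$ bounds $\sum\mu_n$.
\end{remark}

The second theorem allows any relatively compact set of anchors; see Lemma~\ref{lem-width}(iii).

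\begin{theorem}\label{thm-moving}
Let $(x_n)$ be the iteration \eqref{mH}, and let $K$ satisfy \eqref{def-K}. Suppose that:
\begin{enumerate}
\item $\Psi$ is a rate of $T$-asymptotic regularity of $(x_n)$;
\item the mean anchors $(w_n)$ have a rate of metastability $\Omega$;
\item $\sum\lambda_n$ has a rate of divergence $\theta$;
\item $\gamma:\N\to\N^*$ satisfies $\W\big(V,\frac1{l+1}\big)\le\gamma(l)$ for all $l\in\N$.
\end{enumerate}
Then $(x_n)$ has the rate of metastability
\[\Sigma(k,g)=H_{m,g}^+\left(\Omega\left(40m\gamma(L_m)L_m^3,\ \tilde g\circ H_{m,g}\right)\right),\qquad\text{where } m=\gamma(3k+2)+9K^2(k+1)^2.\]
\end{theorem}
\begin{proof}
Write $L=L_m$, $H=H_{m,g}$ and $d=\gamma(L)$. Lemma~\ref{lem-width}(ii) gives (H4). Take $a_1\le\Omega(40mdL^3,\tilde g\circ H)$ as provided by (ii), put $w=w_{a_1}$, and define the intervals by \eqref{intervals}. Conditions (H1)--(H3) follow as in the previous proof, so Proposition~\ref{prop-key} applies.

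Let $\eps=\frac1{3(k+1)}$. By Lemma~\ref{lem-width}(i), at most $\gamma(3k+2)$ indices $i$ satisfy $\sup_{v\in V-V}\ip{D_iv,v}>\eps^2$. Since $\sum\Delta_i\le K^2$, fewer than $9K^2(k+1)^2$ indices satisfy $\Delta_i>\eps^2$. So some $i\in[1;m]$ satisfies neither. As $m\ge9$ and $m\ge K^2/\eps^2$, we have $16K^2/L\le K^2/m^2\le\eps^2/9$. For this $i$, \eqref{key} gives
\[\omega_i^2\le4\left(2+\tfrac19\right)\eps^2\le9\eps^2=\frac1{(k+1)^2}.\]
Again $N_i\le H(a_1)\le\Sigma(k,g)$.
\end{proof}

Theorem~\ref{thm-moving} covers \eqref{igH} whenever $r_n\in\lambda_nW$ for a compact convex set $W$: take $V=[0,u]+W$. For parameters of Kanzow--Shehu type, a standard argument supplies $\Psi$, however the anchors move.

\begin{proposition}\label{prop-KS}
Let $(x_n)$ and $K$ satisfy \eqref{mH} and \eqref{def-K}. Suppose that $\lambda_n\to0$ with rate $\varphi$, and that $\alpha_n\beta_n\ge1/c$ for all $n\ge n_0$, where $c\in\N^*$. Then a rate of $T$-asymptotic regularity of $(x_n)$ is
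\[\Psi(k)=\max\{n_0,\varphi(8Kl(k+1))\}+l,\qquad\text{where } l=8cK^2(k+1)^2.\]
\end{proposition}
\begin{proof}
Let $n\ge\Psi(k)$. Then $\sum_{j=n-l}^{n-1}\lambda_j\le\frac1{8K(k+1)}$. By Lemma~\ref{lem-step}(iii), $\sum_{j=n-l}^{n-1}\norm{x_j-Tx_j}^2\le2cK^2$. So one of these $l$ residuals is at most $\frac1{2(k+1)}$. By Lemma~\ref{lem-step}(ii), the residual grows by at most $\frac1{2(k+1)}$ from that index to $n$.
\end{proof}

We now show that the width cannot be avoided. Define the \emph{depth} of a rate $\Sigma$ at $k$ as the least $r\in\N$ for which some nondecreasing $\Lambda:\N\to\N$ satisfies
\[\Sigma(k,g)\le(\Lambda\circ\tilde g)^{(r)}(\Lambda(0))\quad\text{for all nondecreasing } g,\]
and as $\infty$ if there is none. The right side is nondecreasing in $r$. If $\Omega$ does not depend on its second argument, the rates in Theorems~\ref{thm-main} and~\ref{thm-moving} have depth at most $m-1$, for the respective $m$.

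\begin{theorem}\label{thm-lower}
For every $K\in\N^*$ there are $\Psi$, $\theta$ and $\Omega$, with $\Omega$ independent of its second argument, such that the following holds. Let $V\subseteq X$ be nonempty, convex, symmetric about a point $p$, and contained in the closed ball of radius $K$ about $p$. Let $\Sigma$ be a common rate of metastability for all iterations \eqref{mH} in $X\oplus\ell^2$ that have anchors in $V$, start at $x_0=p\in\Fix(T)$, and satisfy (i)--(iii) of Theorem~\ref{thm-moving}. Then, for every $k$, the depth of $\Sigma$ at $k$ is at least $\W\big(V,\frac1{k+1}\big)$.
\end{theorem}
\begin{proof}
After a translation, $p=0$. We use the examples of Subsection~\ref{sec-ex} with $v_i\in V$. In all of them $B_j\le K\log_2j$, and the parameters $(\lambda_n)$ and times $(t_j)$ are the same. By Lemma~\ref{lem-ex}(i), they admit common $\Psi$, $\theta$, $\Omega$ of the required kind, depending only on $K$.

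Let $1\le m\le\W(V,\frac1{k+1})$, and let $\Lambda$ be nondecreasing. Since $V-V=2V$, there are $v_1,\dots,v_m\in V$ and a Bessel sequence $f_1,\dots,f_m$ in $X$ with $2\ip{v_i,f_i}>\frac1{k+1}$. The Gram matrix $\Gamma$ of the $f_i$ satisfies $\Gamma\le I$. As in the usual dilation, choose $f_i'\in\ell^2$ with Gram matrix $I-\Gamma$. The vectors $e_i=f_i+f_i'$ are then orthonormal, and $\ip{v_i,e_i}=\ip{v_i,f_i}$. Choose orthonormal $e_i'\in\ell^2$ orthogonal to $f_1',\dots,f_m'$.

By Lemma~\ref{lem-ex}(ii), we can choose $M_1<\dots<M_m$ successively so large that
\[\norm{x_{R_i}-x_{R_i+M_i}}>\frac1{k+1}\quad(i\le m),\qquad R_1\ge\Lambda(0),\qquad R_{i+1}\ge\Lambda(3R_i)\quad(i<m).\]
Put $g(n)=2R_i$, where $i$ is least with $n\le R_i$, and $g(n)=2R_m$ for $n>R_m$. This $g$ is nondecreasing. If $N\le R_m$, then $[N;N+g(N)]$ contains both $R_i$ and $R_i+M_i$ for some $i$, so \eqref{meta} fails. Hence $\Sigma(k,g)>R_m$.

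On the other hand, if $i<m$ and $n\le R_i$, then $\Lambda(\tilde g(n))\le\Lambda(3R_i)\le R_{i+1}$. Thus $(\Lambda\circ\tilde g)^{(m-1)}(\Lambda(0))\le R_m$, and the depth is at least $m$.
\end{proof}

For centrally symmetric $V$ and $\eps=\frac1{k+1}$, the optimal depth for these moduli therefore lies between
\[\W(V,\eps)\quad\text{and}\quad\W(V,\eps/3)+9K^2/\eps^2.\]
For a $d$-dimensional ball of radius $K$, both bounds are of order $dK^2(k+1)^2$, by Lemma~\ref{lem-width}(iv). Next take $V=[0,u]$ with $\norm u=2K$, and $p=u/2$. Every iteration with anchors in $V$ has the form \eqref{gH}, and $\W(V,\eps)\ge4K^2(k+1)^2-1$. So the bound $4K^2(k+1)^2$ on the depth in Theorem~\ref{thm-main} cannot be lowered by more than one.

\subsection{Convergence results}\label{sec-conv}

In the next two theorems $X$ is a strictly convex, uniformly smooth real Banach space, and $Q$ is the retraction from Section~\ref{sec-proj}. We do not claim rates in this generality. The first theorem assumes no convergence of the anchors, so it describes \eqref{gH} for arbitrary defects.

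\begin{theorem}\label{thm-shadow}
Let $\sum\lambda_n=\infty$ and let $(u_n)$ be relatively compact. Then the iteration \eqref{mH} is $T$-asymptotically regular if and only if $\norm{x_n-\xi_n}\to0$, where $(\xi_n)$ is given by \eqref{def-xi}.
\end{theorem}
\begin{proof}
One direction is clear, since $\xi_n\in\Fix(T)$. Suppose that $(x_n)$ is $T$-asymptotically regular. Take a closed ball centered at $\xi_0$ that contains $x_0$ and the anchors, and let $R$ be its diameter. This ball is invariant under $T$ and $Q$.

We compare both sequences with a regularization of $(\xi_n)$ of Yosida type. Fix $h\in(0,1)$, put $h_n=\max\{h,\lambda_n\}$ and $\zeta_0=\xi_0$, and define
\[a_n=h_nu_n+(1-h_n)\zeta_n,\qquad \zeta_{n+1}=\Big(1-\frac{\lambda_n}{h_n}\Big)\zeta_n+\frac{\lambda_n}{h_n}Qa_n,\qquad \nu_n=\frac{a_n-Qa_n}{h_n}.\]
The points $x_n,\xi_n,a_n,\zeta_n$ stay in the ball, and $\zeta_n\in\Fix(T)$ by convexity. Hence $\norm{Qa_n-\zeta_n}\le\norm{a_n-\zeta_n}\le h_nR$. It follows that
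\begin{equation}\label{zeta}
\zeta_{n+1}=(1-\lambda_n)\zeta_n+\lambda_n(u_n-\nu_n),\qquad\norm{\nu_n}\le2R,\qquad\norm{\zeta_{n+1}-Qa_n}\le(h_n-\lambda_n)R\le hR.
\end{equation}

\textbf{Claim 1:} $(a_n)$ is relatively compact.
\begin{claimproof}
We argue as in Darbo's fixed point theorem. The Hausdorff measure of noncompactness $\chi$ is monotone, subadditive, positively homogeneous, and unchanged by taking convex hulls or adding a point; nonexpansive self-maps of $X$ do not increase it \cite{BG80}. Let $A$, $Z$, $U$ be the sets of terms of $(a_n)$, $(\zeta_n)$, $(u_n)$. Then
\[Z\subseteq\conv(\{\zeta_0\}\cup QA),\qquad A\subseteq\conv(\{0\}\cup U)+(1-h)\conv(\{0\}\cup Z).\]
Thus $\chi(A)\le(1-h)\chi(Z)\le(1-h)\chi(A)$, so $\chi(A)=0$.
\end{claimproof}

\textbf{Claim 2:} If $(q_n)$ is either $(x_n)$ or $(\xi_n)$, then
\[\norm{q_{n+1}-\zeta_{n+1}}^2\le(1-\lambda_n)\norm{q_n-\zeta_n}^2+2\lambda_n\ip{\nu_n,J(q_{n+1}-\zeta_{n+1})}.\]
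\begin{claimproof}
By \eqref{zeta},
\begin{align*}
x_{n+1}-\zeta_{n+1}&=\big[\alpha_n(x_n-\zeta_n)+\beta_n(Tx_n-T\zeta_n)\big]+\lambda_n\nu_n,\\
\xi_{n+1}-\zeta_{n+1}&=\big[(1-\lambda_n)(\xi_n-\zeta_n)\big]+\lambda_n\nu_n-\kappa_n.
\end{align*}
Apply \eqref{subdiff} with the bracket as $x$. In the second case, the term with $\kappa_n$ is nonpositive by \eqref{kappa}.
\end{claimproof}

Let $\phi$ be the modulus of continuity of $J$ on $\{x\mid\norm x\le R\}$. Both choices of $(q_n)$ are $T$-asymptotically regular. Claim~1, Lemma~\ref{lem-Q} and $h\le h_n\le1$ give $\limsup\ip{\nu_n,J(q_{n+1}-Qa_n)}\le0$. By \eqref{zeta},
\[\limsup_n\ip{\nu_n,J(q_{n+1}-\zeta_{n+1})}\le2R\phi(hR).\]
Claim~2 and Xu's lemma now give $\limsup\norm{q_n-\zeta_n}^2\le4R\phi(hR)$ for both choices. Hence $\limsup\norm{x_n-\xi_n}\le4\sqrt{R\phi(hR)}$. Let $h\to0$.
\end{proof}

\begin{theorem}\label{thm-iff}
Let $\sum(\delta_n+\mu_n)=\infty$, and let $r_n=\lambda_nv_n+r_n'$, where $(v_n)$ is relatively compact and $\sum\norm{r_n'}<\infty$. Define
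\[\bar w_0=u,\qquad\bar w_{n+1}=\delta_nu+(\alpha_n+\beta_n)\bar w_n+r_n.\]
The following are equivalent:
\begin{enumerate}
\item $(\bar w_n)$ converges;
\item for every nonexpansive $T:X\to X$ with a fixed point and every $y_0\in X$, the iteration \eqref{igH} converges provided it is $T$-asymptotically regular.
\end{enumerate}
The limit in (ii) is $Q(\lim\bar w_n)$. If $u\ne0$ and all $r_n$ vanish, then (i) says that $(s_n)$ converges.
\end{theorem}
\begin{proof}
To get (i) from (ii), take $T=I$ and $y_0=u$.

Conversely, let $(x_n)$ and $(w_n)$ arise from the recursions for $(y_n)$ and $(\bar w_n)$ by deleting $r_n'$. They have the form \eqref{mH} and \eqref{def-w}, with relatively compact anchors. Since
\[\norm{x_{n+1}-y_{n+1}}\le(1-\lambda_n)\norm{x_n-y_n}+\norm{r_n'},\]
Xu's lemma gives $x_n-y_n\to0$. In the same way, $w_n-\bar w_n\to0$. So if $(y_n)$ is $T$-asymptotically regular, then so is $(x_n)$, and Theorem~\ref{thm-shadow} and Proposition~\ref{prop-xi} give the conclusion.
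\end{proof}

The next statement involves only the parameters and the errors. Its two cases extend \cite[Theorem~4.1]{KS17} and \cite[Theorems~5.6 and~5.7]{DL26b}, respectively. In those results $v_n=0$ and $\bar w_n\to u$.

\begin{corollary}\label{cor-KS}
In the setting of Theorem~\ref{thm-iff}, let $X$ be a Hilbert space, and suppose that one of the following holds:
\begin{enumerate}
\item $\delta_n+\mu_n\to0$ and $\liminf\alpha_n\beta_n>0$;
\item all $v_n$ vanish, $\beta_n\to1$, and $(\alpha_n)$, $(\beta_n)$, $(\delta_n)$ have bounded variation.
\end{enumerate}
Then $(y_n)$ converges for every $y_0$ and every nonexpansive $T$ with a fixed point if and only if $(\bar w_n)$ converges. The limit is $P_{\Fix(T)}(\lim\bar w_n)$.
\end{corollary}
\begin{proof}
It is enough to show that the sequence $(x_n)$ from the previous proof is $T$-asymptotically regular. In case (i), this is Proposition~\ref{prop-KS}. In case (ii), we argue as in \cite[Lemma~3.3]{DL26a}. With $K$ as in Theorem~\ref{thm-main}, the vectors $u$, $x_n$, $Tx_n$ have norm at most $2K$. Subtracting consecutive steps of \eqref{gH} gives
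\[\norm{x_{n+2}-x_{n+1}}\le(1-\lambda_{n+1})\norm{x_{n+1}-x_n}+2K\big(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|\delta_{n+1}-\delta_n|\big).\]
By Xu's lemma, $x_{n+1}-x_n\to0$. Finally, $\beta_n\norm{x_n-Tx_n}\le\norm{x_{n+1}-x_n}+2K\lambda_n$, and $\lambda_n\le1-\beta_n\to0$.
\end{proof}

We end by showing that the compactness assumption cannot be dropped. Taking $u=0$, $\delta_n=\lambda_n$ and $r_n=\lambda_nu_n$ turns the examples below into instances of \eqref{igH}.

\begin{proposition}\label{prop-sharp}
In each of the following situations there is an iteration \eqref{mH}, with $T$ a linear isometry, $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $w_n\to0$, that is $T$-asymptotically regular and diverges.
\begin{enumerate}
\item The anchors lie in a prescribed bounded convex set $V=-V$ of a Hilbert space $X$, where $V$ is not relatively compact. The iteration runs in $X\oplus\ell^2$.
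\item The anchors lie on one line in $\ell^2$ and satisfy $\norm{u_n}\le b_n$, for a prescribed positive sequence $b_n\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use the examples of Subsection~\ref{sec-ex} with $i\in\N^*$.

(i) For some $\eps>0$, the greedy process in the proof of Lemma~\ref{lem-width}(ii) never stops, since otherwise $V$ would be totally bounded. It yields orthonormal $e_i\in X$ and $v_i\in V$ with $2\ip{v_i,e_i}>\eps$. Let $(e_i')$ be an orthonormal basis of $\ell^2$, and put $M_i=2^{2^i}$.

(ii) Take any infinite orthonormal system $(e_i,e_i')_i$. Put $v=\sum_{i\ge1}2^{-i}e_i$ and $v_i=2^iv$, so that $\ip{v_i,e_i}=1$ and $\norm{v_i}\le2^i$. Choose increasing $M_i\ge2^{2^i}$ in $\mathcal M$ such that $b_n\ge2^i$ for $n\ge M_i$. The anchors $\pm v_i$ occur only at steps $n\ge M_i$, so $\norm{u_n}\le b_n$.

In both cases $B_j=O(\log j)$ and $\inf_i\ip{v_i,e_i}>0$. By Lemma~\ref{lem-ex}(i), $w_n\to0$ and $x_n-Tx_n\to0$. By Lemma~\ref{lem-ex}(ii), $(x_n)$ is not Cauchy.
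\end{proof}

\end{document}
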